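# Audit Games with Many Auditees and General Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that audit their insiders face many potential violators, and one inspection often examines several records. The audit games of Blocki et al. have a single violator and single-target inspections. We remove both restrictions for *deterrence games*. In these games an audit does nothing but trigger punishment, punishments are costly but not capped, and each auditee either does the same harm with every violation or attacks at most one of his own private targets.

We determine exactly how well the defender's loss in such games can be approximated in polynomial time. With single-target inspections the threshold is $e/(e-1)$ for a uniform punishment, $1+\tanh 1$ for punishments by category, and $4/3$ for target-specific punishments. With general schedules the three thresholds are $1/(1-\ln(2-1/e))$, a constant in $[1.96,2.05]$ that we characterize by an integral inequality, and $e/(e-1)$. One rounding algorithm comes arbitrarily close to all six. The lower bounds assume P $\ne$ NP, and the bound $4/3$ also assumes the Unique Games Conjecture. If any defining condition of deterrence games is dropped, every constant factor becomes NP-hard.

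## 1 Introduction

Hospitals, banks and public agencies give thousands of employees access to sensitive records. They discourage misuse by inspecting a small share of the accesses and punishing the violators they find. Inspections are scarce and harsh punishments are costly to the organization, so the two must be chosen together (Becker 1968).

Blocki et al. (2013; 2015) turned this choice into a computational problem. In their *audit games*, a defender commits to a randomized allocation of inspection resources and to a punishment level, and an adversary then picks a target. The punishment level makes the defender's program non-convex. They gave algorithms first for one resource, and then for several resources that are each restricted to some of the targets.

Two features of real audits are missing from that model. First, the same auditors watch many auditees, so the defender must decide whom to deter and whom to give up on. Second, one inspection, such as a review of a ward's logs, can cover a whole *schedule* of targets. Blocki et al. (2013) listed schedules and multiple attacks as open directions. In security games, where punishments are fixed, each of these makes the optimal commitment NP-hard to compute (Korzhyk, Conitzer, and Parr 2010; 2011).

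**Our Contributions.** We allow any number of auditees and arbitrary schedules. Targets are grouped into categories, each with its own punishment level. The uniform and target-specific punishments of Blocki et al. (2015) are the two extreme groupings.

Our main result is the exact approximation threshold of the defender's loss in *deterrence games* (Section 2). These are the games in which audits only trigger punishment, punishments are uncapped, and each auditee either has equally harmful violations or attacks at most one private target.

| Punishments | Singleton schedules | General schedules |
|---|---|---|
| Uniform | $\frac{e}{e-1}\approx1.582$ | $\frac{1}{1-\ln(2-1/e)}\approx1.960$ |
| By category | $1+\tanh 1\approx1.762$ | $\alpha^*\in[1.96,\,2.05]$ |
| Target-specific | $\frac43$ | $\frac{e}{e-1}\approx1.582$ |

*Table 1: Approximation thresholds for deterrence games. The constant $\alpha^*$ is defined after Lemma 5.*

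Every ratio above an entry is achievable in polynomial time (Theorem 1). Every ratio below it is NP-hard, assuming the Unique Games Conjecture for the entry $4/3$ (Theorem 2).

The main technical step is an exact correspondence between rounding and hardness. A fractional solution gives each category a distribution over punishments. Our rounding succeeds when the quantile function of this distribution satisfies an integral inequality. Conversely, every function that violates the inequality yields an NP-hardness reduction. The first two rows of the table come from the best constants in this inequality.

We also show that each condition in the definition of deterrence games is needed for a constant factor (Theorem 3). In particular, no constant is possible when the punishment is capped. The freedom to set the punishment, which caused the non-convexity in earlier work, is thus what makes games with many auditees approximable. For more general payoffs we prove a weaker guarantee with explicit error terms (Theorem 4).

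**Related Work.** The closest paper is that of Blocki et al. (2015). For one adversary and singleton schedules, they give additive approximation algorithms that are efficient when the bit precision is fixed. For a uniform punishment they also give a high-precision algorithm when their constraint extraction is polynomial. Their payoffs are more general than those of deterrence games, so our results do not subsume theirs.

Our model of schedules is that of Kiekintveld et al. (2009). Xu (2016) shows that solving security games is equivalent to optimizing over the defender's pure actions. Shi et al. (2018) let the defender alter the payoffs of a single attacker. Jalota, Ostrovsky, and Pavone (2024) study fines with many users, each tied to one location. They give a $1/2$-approximation of the defender's payoff under one resource budget. Ebrahimi and Franceschetti (2026) show that budgeted deterrence across many channels is as hard as Densest $k$-Subgraph. We know of no earlier tight approximation ratio for choosing audits and punishments jointly.

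Threshold rounding comes from prize-collecting problems (Bienstock et al. 1993). Hoogeveen, Skutella, and Woeginger (2003) used a random threshold to obtain the ratio $e/(e-1)$ for preemptive scheduling with rejection. The upper bound in the top left entry of Table 1 is essentially their argument. Independent rounding of schedules is the standard technique for maximum coverage. Our reductions start from theorems of Guruswami and Lee (2018), Feige (1998), and Khot and Regev (2008).

## 2 The Audit Games Model

There are $n$ targets and $k$ inspection resources. Resource $r$ has a list $\mathcal S_r$ of *schedules*, each a set of targets. A pure action assigns each resource at most one of its schedules. The resource inspects the targets in that schedule, and may be told to skip some of them. With *singleton schedules*, every schedule has one target. This is the resource model of Blocki et al. (2015).

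A distribution over pure actions gives a *coverage vector* $p$, where $p_i$ is the probability that target $i$ is inspected. Since targets can be skipped, lowering an entry of a coverage vector gives another coverage vector.

The targets are partitioned into *categories*, and $c(i)$ is the category of $i$. For each category $c$ the defender chooses a punishment $x_c\ge0$ at cost $a_cx_c$, where $a_c>0$. Punishment is *uniform* if there is one category, and *target-specific* if each target forms its own category. A *policy* is a pair $(p,x)$.

Auditee $j$ may attack up to $b_j$ targets from a set $T_j$, and may attack none. An attack on $i$ gives him expected utility
$$g_{ji}-p_i\,(x_{c(i)}+\Delta_{ji})$$
and causes expected harm
$$h_{ji}-p_i\,\Delta^D_{ji}.$$
Here $g_{ji}\ge0$ and $h_{ji}\ge0$ are the gain and the harm of an undetected attack. On detection the auditee forfeits $\Delta_{ji}\ge0$, and the defender recovers $\Delta^D_{ji}\in[0,h_{ji}]$. Utilities and harms add up over attacks.

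**Equilibrium.** The defender commits to a policy. Each auditee best responds and breaks ties in her favor. Her *loss* is the total expected harm plus $\sum_c a_cx_c$, and $\mathrm{OPT}$ is the optimal loss.

**Deterrence games.** An audit game is a *deterrence game* if it satisfies four conditions.

- **(D1)** There is no upper limit on punishments.
- **(D2)** All $\Delta_{ji}$ are zero.
- **(D3)** All $\Delta^D_{ji}$ are zero.
- **(D4)** Every auditee $j$ is flat or private. He is *flat* if $h_{ji}$ has the same value $h_j$ for all $i\in T_j$. He is *private* if $b_j=1$ and nobody else can attack a target in $T_j$.

Conditions (D2) and (D3) describe violations that cannot be undone, such as reading a medical record. Auditees who commit at most one violation are private when the targets are log entries attributed to individual employees. Flat auditees may share targets and attack several of them. An employee of unknown type can be modeled by one flat auditee per type, with harm scaled by the type's probability.

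**Inputs.** All numbers are rationals in binary, and schedules are listed explicitly. We do not fix the bit precision. Games are deterrence games unless stated otherwise.

## 3 Approximation Algorithm

In this section we first replace the auditees by a list of requirements. We then give a linear relaxation and a rounding algorithm, and analyze the algorithm for each kind of punishment.

The two kinds of schedules enter only through the function
$$\phi(w)=\begin{cases}\min\{1,w\}&\text{for singleton schedules,}\\ 1-e^{-w}&\text{for general schedules.}\end{cases}$$
In both cases $\phi$ is concave, nondecreasing and 1-Lipschitz, with $\phi(0)=0$. Hence $\phi(w)/w$ is nonincreasing. We write $t_+=\max\{t,0\}$, and the maximum of an empty set is $0$.

### Extracting Requirements

A *requirement* $o$ consists of a target $i(o)$ and a level $u_o>0$. A policy *meets* it if $p_ix_{c(i)}\ge u_o$ for $i=i(o)$. For each auditee we define a set $O_j$ of requirements, and a function $H_j$ that charges for a set $A$ of unmet requirements.

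For a flat auditee, $O_j$ has a requirement of level $g_{ji}$ on each $i\in T_j$ with $g_{ji}>0$. We set
$$H_j(A)=h_j\min\{b_j,\,|A\cap O_j|\}.$$

For any other auditee, who must be private, we treat not attacking as an action with gain and harm $0$. For each $i\in T_j$ and each action $t$ with $g_{jt}<g_{ji}$, the set $O_j$ has a requirement $o=(i,t)$ on target $i$. Its level is $g_{ji}-g_{jt}$ and its weight is $\omega_o=\min\{h_{jt'}:g_{jt'}>g_{jt}\}$. We set
$$H_j(A)=\max\{\omega_o:o\in A\cap O_j\}.$$

Let $O$ be the disjoint union of the sets $O_j$, and let $H=\sum_jH_j$. The function $H$ is nonnegative and nondecreasing.

**Lemma 1.** *Let $A$ be the set of requirements that a policy $(p,x)$ does not meet.*

*(a) The harm under $(p,x)$ is at least $H(A)$.*

*(b) We can compute in polynomial time a vector $p'\le p$ such that the harm under $(p',x)$ is at most $H(A)$.*

The proof is in the appendix. For (b), we leave one suitable target of each private auditee uninspected, so that he chooses it. If $O$ is empty then $\mathrm{OPT}=0$, so we assume that it is not.

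### Relaxation and Rounding

Fix $\epsilon\in(0,1)$ and let $u_{\min}$ be the smallest level. Let $X$ consist of $0$ and the numbers $u_{\min}(1+\epsilon)^l$ for $l=0,1,\dots$, up to the first one that exceeds $H(O)/\min_ca_c$.

The relaxation has three kinds of nonnegative variables.

- $q_{rS}$ is the probability that resource $r$ takes schedule $S$.
- $\pi_c$ is a distribution on $X$ for the punishment of category $c$.
- $\lambda_i$ is a joint distribution of the punishment $\xi\in X$ at target $i$ and the highest level $u$ met there. Here $u\le\xi$, and $u$ is either $0$ or the level of a requirement on $i$.

With the convention $0/0=0$, the program $LP$ is
$$
\begin{array}{ll}
\min & \displaystyle\int_0^1H(\{o:y_o<\theta\})\,d\theta+\sum_ca_c\bar x_c\\[3mm]
\text{subject to} & \forall r.\ \ \sum_{S\in\mathcal S_r}q_{rS}\le1,\\[1mm]
& \forall c.\ \ \sum_\xi\pi_c(\xi)=1,\quad \bar x_c=\sum_\xi\xi\,\pi_c(\xi),\\[1mm]
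& \forall i,\xi.\ \ \sum_u\lambda_i(\xi,u)=\pi_{c(i)}(\xi),\\[1mm]
& \forall o.\ \ y_o=\sum_\xi\sum_{u\ge u_o}\lambda_{i(o)}(\xi,u),\\[1mm]
& \forall i.\ \ \sum_{\xi,u}\lambda_i(\xi,u)\,u/\xi\le\bar p_i,\quad \bar p_i=\sum_r\sum_{S\ni i}q_{rS}.
\end{array}
$$

The integral is the Lovász extension of $H$ at $1-y$ (Lovász 1983). A flat auditee contributes $h_j$ times the sum of the $b_j$ largest values $1-y_o$ with $o\in O_j$. Any other auditee contributes $\int_0^\infty\max\{1-y_o:o\in O_j,\ \omega_o>v\}\,dv$, which is a nonnegative combination of at most $|O_j|$ maxima. Both terms have standard linear formulations. So $LP$ is a linear program whose size is polynomial in the input size and $1/\epsilon$.

**Lemma 2.** *(a) The value of $LP$ is at most $(1+\epsilon)\mathrm{OPT}$, even if every $\pi_c$ must be a point mass.*

*(b) From any feasible $q$ we can compute in polynomial time a randomized allocation with $p_i\ge\phi(\bar p_i)$ for all $i$.*

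*Proof.* (a) Take any policy $(p,x)$ of loss at most $H(O)$. One exists by Lemma 1(b) with $x=0$. Replace $x_c$ by $\xi_c=0$ if $x_c<u_{\min}$, and otherwise round it up to the nearest $\xi_c\in X$. Then $\xi_c\le(1+\epsilon)x_c$, and every requirement that was met is still met.

Let $\pi_c$ be the point mass at $\xi_c$. Let $\lambda_i$ be the point mass at $(\xi_{c(i)},u)$, where $u$ is the highest level now met on $i$. Let $q$ be the marginals of the allocation. Then $u/\xi_{c(i)}\le p_i\le\bar p_i$ by the union bound, so the solution is feasible. By Lemma 1(a), its value is at most $1+\epsilon$ times the loss.

(b) For singleton schedules, scale down the entries of $q$ at each target with $\bar p_i>1$. The resulting matrix has row and column sums at most $1$. By the Birkhoff–von Neumann theorem it is an efficiently computable mixture of matchings (see Korzhyk, Conitzer, and Parr 2010). This gives $p_i=\min\{1,\bar p_i\}$.

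For general schedules, let the resources choose independently. Then
$$1-p_i=\prod_r\Big(1-\sum_{S\ni i}q_{rS}\Big)\le e^{-\bar p_i}.\qquad\square$$

The algorithm keeps this allocation and raises the punishments until all requirements above a threshold are met.

> **Algorithm 1: ROUND**
>
> 1. Solve $LP$. If punishment is uniform, solve it once for each point mass $\pi$ and keep the cheapest solution.
> 2. Compute $p$ from $q$ as in Lemma 2(b).
> 3. For $\theta\in(0,1]$, let $x_c(\theta)=\max\{u_o/p_{i(o)}: c(i(o))=c,\ y_o\ge\theta\}$.
> 4. Among $\theta=1$ and the positive values $y_o$, choose the $\theta$ that minimizes $V(\theta)=H(\{o:y_o<\theta\})+\sum_ca_cx_c(\theta)$.
> 5. Apply Lemma 1(b) to $(p,x(\theta))$ and return the resulting policy.

Step 3 is well defined, because $y_o>0$ implies $\bar p_{i(o)}>0$.

**Lemma 3.** *Let $\gamma\in(0,1)$, and suppose that $\int_\gamma^1x_c(\theta)\,d\theta\le\bar x_c$ for every category $c$. Then the loss of ROUND is at most $(1+\epsilon)\mathrm{OPT}/(1-\gamma)$.*

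*Proof.* The policy $(p,x(\theta))$ meets every requirement with $y_o\ge\theta$, so the returned loss is at most $V(\theta)$. Step 4 examines every value that $V$ takes on $(0,1]$. Hence the loss is at most $\frac1{1-\gamma}\int_\gamma^1V$. By the hypothesis and $H\ge0$, this integral is at most the value of the solution from Step 1. Now apply Lemma 2(a). $\square$

### Uniform Punishment and Punishments by Category

A *profile* is a bounded nonincreasing function $f:(0,1]\to[0,\infty)$. Where $f(\theta)>0$, define
$$F(\theta)=\int_0^\theta\frac{d\tau}{f(\tau)},\qquad \Lambda_f(\theta)=\frac{f(\theta)}{\phi\big(f(\theta)F(\theta)\big)}.$$
Where $f(\theta)=0$, let $\Lambda_f(\theta)=0$. Note that $f(\theta)F(\theta)\le\theta$. The expression $u/\phi(uF)$ is nondecreasing in $u$ and nonincreasing in $F$, so $\Lambda_f$ is nonincreasing.

The profile of category $c$ is the quantile function
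$$f_c(\theta)=\max\{\xi\in X:\pi_c([\xi,\infty))\ge\theta\}.$$
It satisfies $\int_0^1f_c=\bar x_c$.

**Lemma 4.** *For every $c$ and $\theta\in(0,1]$, we have $x_c(\theta)\le\Lambda_{f_c}(\theta)$.*

*Proof.* Let $o$ be a requirement with $y_o\ge\theta$ on a target $i$ of category $c$. Draw $(\xi,u)$ from $\lambda_i$. The event $B=\{u\ge u_o\}$ has probability at least $\theta$ and implies $\xi\ge u_o$. Hence $f_c(\theta)\ge u_o$.

Among events of probability at least $\theta$, the integral of $1/\xi$ is smallest on the top $\theta$-quantile of $\xi$. Therefore
$$\bar p_i\ge\mathbb E[u/\xi]\ge u_o\,\mathbb E[\mathbf 1_B/\xi]\ge u_oF(\theta),$$
where $F$ belongs to $f_c$. It follows that
$$\frac{u_o}{p_i}\le\frac{u_o}{\phi(u_oF(\theta))}\le\Lambda_{f_c}(\theta).\qquad\square$$

Call $\gamma\in(0,1)$ *safe* for a profile $f$ if
$$\int_\gamma^1\Lambda_f(\theta)\,d\theta\le\int_0^1f(\theta)\,d\theta.\tag{1}$$
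The left side is continuous and nonincreasing in $\gamma$. Let $\gamma_{\rm unif}$ be the least number that is safe for all constant profiles. Let $\gamma_{\rm cat}$ be the least number that is safe for all profiles.

**Lemma 5.** *For singleton schedules, $\gamma_{\rm unif}=1/e$ and $\gamma_{\rm cat}=(1-e^{-2})/2$. For general schedules, $\gamma_{\rm unif}=\ln(2-1/e)$ and $\gamma_{\rm unif}\le\gamma_{\rm cat}\le0.512$.*

*Proof.* For a positive constant profile, (1) reads $\int_\gamma^1d\theta/\phi(\theta)\le1$. The integral equals $\ln(1/\gamma)$ for singleton schedules and $\ln\frac{e-1}{e^\gamma-1}$ for general schedules. This gives $\gamma_{\rm unif}$, and clearly $\gamma_{\rm unif}\le\gamma_{\rm cat}$.

Now take any profile. Wherever $f>0$ we have
$$\Lambda_f-f\le 1/F-\kappa f,$$
with $\kappa=1$ for singleton schedules and $\kappa=0.4$ for general schedules. In the first case this is an equality. In the second it holds because $\frac1{1-e^{-w}}-\frac1w$ is increasing and is below $0.6$ at $w=1$.

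If $f(\gamma)=0$, then (1) is trivial. Otherwise, both sides of (1) scale linearly with $f$, so we may assume $F(\gamma)=1$. The Cauchy–Schwarz inequality then gives $\int_0^\gamma f\ge\gamma^2$.

Fix $\sigma\in(0,1)$. Wherever $f>0$, the AM–GM inequality gives
$$\frac1F-\kappa f\le\sigma+\frac{(1/F-\sigma)_+^2}{4\kappa f}.$$
Integrate over the part of $[\gamma,1]$ where $f>0$, and substitute $v=F(\theta)$, so that $dv=d\theta/f$. We get
$$\int_\gamma^1(\Lambda_f-f)\le\sigma(1-\gamma)+\frac1{4\kappa}\int_1^{1/\sigma}\Big(\frac1v-\sigma\Big)^2dv=\sigma(1-\gamma)+\frac{1-\sigma^2+2\sigma\ln\sigma}{4\kappa}.$$
So $\gamma$ is safe whenever the last expression is at most $\gamma^2$.

- For $\kappa=1$, $\sigma=e^{-2}$ and $\gamma=(1-\sigma)/2$, it equals $(1-\sigma)^2/4=\gamma^2$.
- For $\kappa=0.4$, $\sigma=1/e$ and $\gamma=0.512$, it is below $0.261<\gamma^2$.

It remains to show that the first value cannot be lowered. Keep $\sigma=e^{-2}$ and $\gamma=(1-\sigma)/2$. Let $F(\theta)=\theta/\gamma$ for $\theta\le\gamma$, and for larger $\theta$ define $F$ by
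$$\theta=\gamma+\frac12\int_1^{F(\theta)}\Big(\frac1v-\sigma\Big)dv.$$
Then $F$ reaches $1/\sigma$ exactly at $\theta=1$. The function $f=1/F'$ equals $\gamma$ on $(0,\gamma]$ and $(1/F-\sigma)/2$ afterwards, so it is a profile. It makes every inequality above tight. Since $\Lambda_f>0$ on $(0,\gamma]$, no smaller number is safe for it. $\square$

We define $\alpha^*=1/(1-\gamma_{\rm cat})$, with $\gamma_{\rm cat}$ taken for general schedules. By Lemma 5, $1.96\le\alpha^*\le2.05$. We do not have a closed form for this constant.

### Target-Specific Punishments

When a category has only one target, a better bound holds.

**Lemma 6.** *Let $\gamma=\max_{y\in[0,1]}y(1-\phi(y))$, which is $1/4$ for singleton schedules and $1/e$ for general schedules. If category $c$ consists of one target $i$, then $\int_\gamma^1x_c(\theta)\,d\theta\le\bar x_c$.*

*Proof.* If $p_i=0$ then $x_c(\theta)=0$, so assume $p_i>0$. Draw $(\xi,u)$ from $\lambda_i$, and let $y(v)=\Pr[u\ge v]$ for $v>0$. By Step 3, $p_ix_c(\theta)\ge v$ holds exactly when $y(v)\ge\theta$. Thus
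$$p_i\int_\gamma^1x_c(\theta)\,d\theta=\int_0^\infty(y(v)-\gamma)_+\,dv.$$
We also have
$$\bar x_c\ge\mathbb E[\xi\,\mathbf 1_{u>0}]=\int_0^\infty\mathbb E\Big[\frac\xi u\,\mathbf 1_{u\ge v}\Big]dv.$$

It suffices to compare the integrands. Fix $v$ with $y=y(v)>0$, and let $w=\mathbb E[(u/\xi)\mathbf 1_{u\ge v}]$. Then $0<w\le\min\{y,\bar p_i\}$, so $p_i\ge\phi(w)\ge w\,\phi(y)/y$. By the Cauchy–Schwarz inequality,
$$p_i\,\mathbb E\Big[\frac\xi u\,\mathbf 1_{u\ge v}\Big]\ge p_i\,\frac{y^2}{w}\ge y\,\phi(y)\ge(y-\gamma)_+.\qquad\square$$

Lemmas 4 and 5 supply the hypothesis of Lemma 3 with $\gamma=\gamma_{\rm cat}$. For a uniform punishment, Step 1 makes the profile constant, so we may take $\gamma=\gamma_{\rm unif}$. For target-specific punishments we use Lemma 6. The six values of $1/(1-\gamma)$ are the entries of Table 1, which proves our first theorem.

**Theorem 1.** *Given a deterrence game and $\epsilon\in(0,1)$, ROUND runs in time polynomial in the input size and $1/\epsilon$. It returns a policy of loss at most $(1+\epsilon)\,\alpha\cdot\mathrm{OPT}$, where $\alpha$ is the corresponding entry of Table 1.*

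## 4 Matching Lower Bounds

We now show that no entry of Table 1 can be improved. We use three known results. Each says that, for every $\delta>0$, it is NP-hard to distinguish the YES case from the NO case.

**(H1)** (Guruswami and Lee 2018.) Fix integers $Q,L\ge2$. The input is a hypergraph with edges of size $QL$ and positive vertex weights $\mu_v$ that sum to $1$.

- YES: the vertices have an $L$-coloring in which every edge contains every color at least $Q-1$ times.
- NO: every vertex set of weight at least $\delta$ contains an edge.

**(H2)** (Feige 1998; Feige, Lovász, and Tetali 2004.) The input is a family $\mathcal F$ of subsets of a set $\Omega$, and an integer $d$.

- YES: some $d$ members of $\mathcal F$ partition $\Omega$.
- NO: for every $R$, any $R$ members cover at most a fraction $1-e^{-R/d}+\delta$ of $\Omega$.

The second paper states the NO case with $(1-1/d)^R$ in place of $e^{-R/d}$, for $R$ up to any constant multiple of $d$. The form above follows, since small $d$ can be handled by enumeration and the bound is trivial for $R\ge d\ln(1/\delta)$.

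**(H3)** (Khot and Regev 2008, assuming the Unique Games Conjecture.) The input is a graph on $N$ vertices.

- YES: it has an independent set of size at least $(1/2-\delta)N$.
- NO: it has no independent set of size at least $\delta N$.

A proof of the conjecture has been announced (OpenAI 2026). We keep it as an explicit assumption.

### From Profiles to Hard Games

Our reduction needs a finite version of a profile. Given $f_1\ge\dots\ge f_L\ge0$, define for each $\ell$ with $f_\ell>0$
$$w_\ell=\frac1L\sum_{l\le\ell}\frac{f_\ell}{f_l}\in(0,1],\qquad\Lambda_\ell=\frac{f_\ell}{\phi(w_\ell)}.$$
Let $\Lambda_\ell=0$ if $f_\ell=0$ or $\ell=L+1$. For $\ell\le L$, these are the values of $\Lambda_f$ at the points $\ell/L$ for a step profile $f$. So the sequence $\Lambda_\ell$ is nonincreasing.

**Lemma 7.** *Suppose that a rational $\gamma\in(0,1)$ is not safe for a profile $f$. Then there are $L\ge2$ and rationals $f_1\ge\dots\ge f_L\ge0$ such that $\gamma L$ is an integer and*
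$$\sum_{\ell>\gamma L}\Lambda_\ell>\sum_{\ell=1}^Lf_\ell.\tag{2}$$
*If $f$ is constant, the $f_\ell$ can be taken equal.*

The proof is a limiting argument and appears in the appendix.

**Lemma 8.** *Suppose that a rational $\gamma\in(0,1)$ is not safe for a profile $f$. Then, for the corresponding kind of schedules, it is NP-hard to approximate $\mathrm{OPT}$ within any constant below $1/(1-\gamma)$. This holds even if all auditees are both flat and private. If $f$ is constant, it holds for a uniform punishment.*

*Proof.* Take the numbers from Lemma 7 and let $M=\Lambda_{\gamma L+1}$. By (2), $M>0$. Call $\ell$ a *type* if $\ell>\gamma L$ and $f_\ell>0$. Let $h_\ell=\Lambda_\ell-\Lambda_{\ell+1}$.

Fix a small $\delta>0$ and let $Q=\lceil(L+1)/\delta\rceil$. From one SAT formula, produce instances of (H1) and (H2), so that both are YES or both are NO. For singleton schedules, replace the second instance by a one-point set $\Omega$ with $\mathcal F=\{\Omega\}$ and $d=1$. Either way, in the NO case any $R$ members of $\mathcal F$ cover at most a fraction $\phi(R/d)+\delta$ of $\Omega$.

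*The game.* Each vertex $v$ gives a category with $a_v=\mu_v$. For each type $\ell$ it also gives an auditee $(v,\ell)$, who attacks at most one target. All his attacks have gain $f_\ell$ and harm $\mu_vh_\ell$. Rounding the $h_\ell$ to rationals changes all losses by a factor arbitrarily close to $1$, so we ignore it.

For each edge and each type $\ell$ we create a *unit*. It has one copy of $\Omega$ for each of the $QL$ vertices of the edge. The points in the copy for $v$ are targets of auditee $(v,\ell)$ and belong to category $v$. The unit has
$$R_\ell=\lceil d\,(Q+L)\,L\,w_\ell\rceil$$
resources of its own. Each may inspect any member of $\mathcal F$ in any one copy. By the choice of $Q$, we have $R_\ell/(dQL)\le w_\ell+\delta$.

*The YES case.* Give each vertex of color $l$ the punishment $f_l$. Consider a unit of type $\ell$. In the copy of each vertex of color $l\le\ell$, inspect each of the $d$ sets of the partition with probability $f_\ell/f_l\le1$.

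Each color occurs at most $Q+L$ times in the edge, so these probabilities sum to at most $d(Q+L)Lw_\ell\le R_\ell$. The resources of the unit are interchangeable, so the Birkhoff–von Neumann theorem implements them. Auditee $(v,\ell)$ is then deterred whenever the color of $v$ is at most $\ell$.

Apply this to a random cyclic shift of the colors, so that each vertex has a uniform color. The expected loss is at most
$$\frac1L\sum_{l}f_l+\sum_{\ell>\gamma L}h_\ell\Big(1-\frac\ell L\Big)=\frac1L\sum_lf_l+(1-\gamma)M-\frac1L\sum_{\ell>\gamma L}\Lambda_\ell.$$
The equality is summation by parts. By (2), $\mathrm{OPT}\le(1-\gamma)M$.

*The NO case.* Fix a policy. By the concavity of $\phi$, any pure action inspects at most a fraction
$$\phi\Big(\frac{R_\ell}{dQL}\Big)+\delta\le\phi(w_\ell)+2\delta$$
of the targets in a unit of type $\ell$. So every such unit has a target with $p_i\le\phi(w_\ell)+2\delta$.

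Let $\eta$ be the maximum of $2\delta/\phi(w_\ell)$ over the types. If the owner $(v,\ell)$ of that target is deterred, then $p_ix_v\ge f_\ell$, and so $x_v\ge\Lambda_\ell/(1+\eta)$. Hence the set
$$\{v:(v,\ell)\text{ is deterred and }x_v<\Lambda_\ell/(1+\eta)\}$$
contains no edge, and its weight is below $\delta$.

The vertices that lie in none of these sets have total weight at least $1-L\delta$. Let $v$ be such a vertex. Let $\ell$ be the smallest type deterred at $v$, or $L+1$ if there is none. All smaller types attack, so $v$ contributes at least
$$\mu_v\Big(\frac{\Lambda_\ell}{1+\eta}+M-\Lambda_\ell\Big)\ge\frac{\mu_vM}{1+\eta}$$
to the loss. Thus $\mathrm{OPT}\ge(1-L\delta)M/(1+\eta)$. The ratio between the two cases tends to $1/(1-\gamma)$ as $\delta\to0$.

If the $f_\ell$ are equal, merge all categories into one with $a=1$. The policy of the YES case is still available, and the bound of the NO case still holds. $\square$

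Applying Lemma 8 to rationals just below $\gamma_{\rm unif}$ and $\gamma_{\rm cat}$ settles the first two rows of Table 1. With singleton schedules, the hard games consist of teams that audit disjoint sets of targets. This is the localized auditing that Blocki et al. (2015) show to be tractable for one adversary and a uniform punishment.

### Target-Specific Punishments

**Lemma 9.** *With target-specific punishments, it is NP-hard to approximate $\mathrm{OPT}$ within any constant below $e/(e-1)$ for general schedules. Assuming the Unique Games Conjecture, the same holds below $4/3$ for singleton schedules.*

*Proof.* For the first claim, take an instance of (H2). The targets are the points of $\Omega$, each with $a_i=1/|\Omega|$. There are $d$ resources with schedules $\mathcal F$. One auditee may attack any one target, with gain $1$ and harm $2$.

In the YES case, the policy $p_i=x_i=1$ has loss $1$. In the NO case, the average of the $p_i$ is at most $1-1/e+\delta$. Deterrence needs $x_i\ge1/p_i$ for all $i$. By convexity, the loss is at least $\min\{2,\,1/(1-1/e+\delta)\}$.

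For the second claim, take an instance of (H3) and compute a maximal matching. The unmatched vertices are independent, so we may assume that there are fewer than $\delta N$ of them. Delete them. Each remaining vertex is both an auditee and a target, and every target has $a_i=1/2$. Auditee $v$ may attack one neighbor of $v$, with gain $1$ and harm $1$. Each matching edge has one resource, which can inspect either endpoint.

Call target $i$ *protected* if $p_ix_i\ge1$. An auditee is deterred exactly when all his neighbors are protected. The least cost of protecting one endpoint of a matching edge is $1/2$. The least cost of protecting both is $\min_p\frac12\big(\frac1p+\frac1{1-p}\big)=2$. We charge each matching edge with the harm and the punishment cost of its endpoints.

In the YES case, an independent set $I$ of size at least $(1/2-2\delta)N$ remains. Protect every target outside $I$, which deters all of $I$. A matching edge that meets $I$ is charged at most $3/2$, and any other at most $4$. The loss is at most
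$$\tfrac32|I|+4\big(\tfrac N2-|I|\big)\le\big(\tfrac34+5\delta\big)N.$$

In the NO case, a matching edge is charged at least $2$ if neither endpoint is deterred or both are protected. Any other matching edge has an endpoint $v$ that is deterred and unprotected. The partner of $v$ is then protected, and no neighbor of $v$ is deterred. So this edge is charged at least $3/2$, and such vertices $v$ form an independent set. The loss is at least $(1-\delta)N-\delta N/2$. The ratio tends to $4/3$ as $\delta\to0$. $\square$

Lemmas 8 and 9 together give our second theorem.

**Theorem 2.** *For each entry $\alpha$ of Table 1, it is NP-hard to approximate the optimal loss of the corresponding deterrence games within any constant below $\alpha$. For the entry $4/3$, this assumes the Unique Games Conjecture.*

**Can the Conditions Be Relaxed?** None of the four conditions can simply be removed.

**Theorem 3.** *Drop any one of (D1)–(D4) and keep the other three. Then it is NP-hard to approximate $\mathrm{OPT}$ within any constant, even with singleton schedules and a uniform punishment.*

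The algorithm still has a guarantee when (D2) and (D3) fail by a bounded amount.

**Theorem 4.** *Suppose that a game satisfies (D1) and (D4), and that for some $\rho\in(0,1]$ we have $\Delta^D_{ji}\le(1-\rho)h_{ji}$ for all $j,i$. Let $\bar\Delta_c$ be the largest $\Delta_{ji}$ in category $c$. Run ROUND as if all $\Delta_{ji}$ and $\Delta^D_{ji}$ were zero. With $\alpha$ as in Theorem 1, the loss of the resulting policy is at most*
$$(1+\epsilon)\,\alpha\Big(\frac{\mathrm{OPT}}\rho+\sum_ca_c\bar\Delta_c\Big).$$

Both proofs are in the appendix. For a uniform punishment, the additive term does not grow with the number of auditees. Our lower bound of $4/3$ uses shared targets, and the threshold for that entry when all auditees are private remains open.

## Appendix: Missing Proofs

*Proof of Lemma 1.* A flat auditee has positive utility exactly at the targets of his unmet requirements. So his harm equals $H_j(A)$.

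Consider any other auditee, who is private. We omit the index $j$ and write $z_i=p_ix_{c(i)}$.

(a) Suppose that he chooses action $t^*$. If requirement $(i,t)$ is unmet, then $g_i-z_i>g_t$. His utility from $t^*$ is at least $g_i-z_i$ and at most $g_{t^*}$. Hence $g_{t^*}>g_t$, and the weight of $(i,t)$ is at most $h_{t^*}$. Thus $H_j(A)\le h_{t^*}$.

(b) Let $v\ge0$ be his best utility under $(p,x)$. Among the actions of gain at least $v$, let $t^*$ have the least harm. If $t^*$ is a target, set its coverage to $0$. This affects no other auditee and makes $t^*$ a best response. So his harm is at most $h_{t^*}$.

If $v=0$, then $h_{t^*}=0$. Otherwise, take $i$ with $g_i-z_i=v$, and let $t$ be an action of largest gain strictly below $v$. The requirement $(i,t)$ is unmet and has weight $h_{t^*}$. In both cases $h_{t^*}\le H_j(A)$. $\square$

*Proof of Lemma 7.* Let $L$ run through the integers for which $\gamma L$ is an integer. Set $f_\ell=\lfloor Lf(\ell/L)\rfloor/L$. Since $f$ is nonincreasing, $\frac1L\sum_\ell f_\ell\le\int_0^1f$.

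Let $\theta<1$ be a continuity point of $f$ with $f(\theta)>0$, and let $\ell=\lceil L\theta\rceil$. As $L\to\infty$, we have $f_\ell\to f(\theta)$. By bounded convergence, $\frac1L\sum_{l\le\ell}1/f_l\to F(\theta)$. Therefore $\Lambda_\ell\to\Lambda_f(\theta)$. A monotone function is continuous almost everywhere, so Fatou's lemma gives
$$\liminf_{L\to\infty}\frac1L\sum_{\ell>\gamma L}\Lambda_\ell\ge\int_\gamma^1\Lambda_f>\int_0^1f.$$
Hence (2) holds for large $L$. $\square$

*Proof of Theorem 3.* Set Cover is NP-hard to approximate within any constant (see Dinur and Steurer 2014). Take an instance with $N$ sets and optimum $K$, where $1\le K\le N$. In each case we build a game with $K\le\mathrm{OPT}\le K+1$.

The first three cases use a common base game with $a=1$. Each set is a private auditee with one target for each of its elements, and all gains and harms are $1$. If an element lies in $d$ sets, its $d$ targets share $d-1$ resources.

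With $x=1$, the defender can give up on the sets of a cover and inspect all other targets with certainty. The loss is at most $K+1$. Conversely, every element has a target with $p_i\le1-1/N$. So if $x\le1+1/N$, the undeterred auditees form a cover and the loss is at least $K$.

*Without (D1).* Impose $x\le1$.

*Without (D2).* Set all $\Delta_{ji}=1$ and $a=N^2$. The sum $x+1$ now plays the role of $x$. The choice $x=0$ allows loss $K$, and any $x>1/N$ costs more than $N$.

*Without (D3).* Add a private auditee with two targets, each of harm $N(N+1)$. The first has gain $1$ and cannot be inspected. The second has gain $2$ and its own resource, and its harm is fully recovered on detection.

With $x=1$ and certain inspection of the second target, he attacks it and causes no harm. Now let $x>1+1/N$. He always attacks, and he chooses the second target only if its coverage is at most $1/x<N/(N+1)$. Either way, his harm exceeds $N$.

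*Without (D4).* We use a different game, again with $a=1$, all gains equal to $1$, and all $b_j=1$. Each set is a target with its own resource. Each set also has an auditee who can attack only that target, with harm $1$. Each element is an auditee who can attack the sets containing it with harm $0$, or an uninspectable target with harm $N$.

Take $x=1$, leave the sets of a cover uninspected, and inspect all other sets with certainty. The loss is at most $K+1$. Conversely, an element's auditee avoids the harmful target only if some set containing the element has $p_ix=0$. So either the harm is at least $N$, or these sets form a cover and their own auditees all attack. $\square$

*Proof of Theorem 4.* Let $\Gamma$ be the given game, and let $\Gamma_0$ be the deterrence game obtained by setting all $\Delta_{ji}$ and $\Delta^D_{ji}$ to zero. Take any policy $(p,x)$ for $\Gamma$. Let $A$ be the set of requirements of $\Gamma_0$ that $(p,x+\bar\Delta)$ does not meet.

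The utility of each attack under $(p,x)$ in $\Gamma$ is at least its utility under $(p,x+\bar\Delta)$ in $\Gamma_0$, and is at most its gain. So in $\Gamma$ a flat auditee makes at least $\min\{b_j,|A\cap O_j|\}$ attacks. Any other auditee with an unmet requirement $(i,t)$ chooses an action of gain above $g_{jt}$. As in Lemma 1(a), $H(A)$ is at most the sum of $h_{ji}$ over the attacks made in $\Gamma$. This sum is at most $1/\rho$ times the harm in $\Gamma$. By Lemma 1(b),
$$\mathrm{OPT}(\Gamma_0)\le\frac{\mathrm{OPT}(\Gamma)}{\rho}+\sum_ca_c\bar\Delta_c.$$

Now play the output of ROUND in $\Gamma$. Compared with $\Gamma_0$, no attack has higher utility or higher harm, and uninspected targets are unaffected. So a flat auditee has no additional profitable targets, and the action $t^*$ of Lemma 1(b) remains a best response for every other auditee. The loss in $\Gamma$ is therefore at most the value $V(\theta)$ from Step 4. By the proof of Theorem 1, this is at most $(1+\epsilon)\,\alpha\cdot\mathrm{OPT}(\Gamma_0)$. $\square$
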